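# Rewarding Behaviors That Lie in the Future

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal logic is a convenient language for assigning rewards in Markov decision processes (MDPs). Bacchus, Boutilier and Grove showed that if the reward formulas speak only of the past, the process can be compiled into an equivalent finite MDP. Later translations enrich the language, but still require that the reward of a stage be known at that stage.

We remove this requirement, allowing arbitrary formulas of linear temporal logic with past, evaluated at every stage on the whole infinite trajectory. For finite domains with rational probabilities and rewards, we construct an ordinary discounted MDP that yields the exact optimal value and the actions that conserve it. This MDP is finite for all formulas when the reciprocal of the discount factor is a Pisot number, for instance an integer. It is finite at every discount factor for a fragment that properly contains the past formulas. In both cases an optimal policy, if there is one, needs only finite memory. The Pisot condition is exact: at every other discount factor, some request-response rewards have an optimal policy but no finite-memory one. For rational discount factors and fixed formulas, we also give a polynomial-time additive approximation scheme.

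## 1 Introduction

Decision-theoretic planning usually takes the MDP as its model, although many objectives concern behavior over time rather than single states. Bacchus, Boutilier and Grove [BBG96] proposed attaching rewards to temporal formulas. Their main result (Theorem 4.9 of that paper) compiles such a *non-Markovian reward decision process* (NMRDP) into a finite MDP, provided that every formula looks backward. They named forward-looking logics as a direction for further work.

Translations have since been given for structured representations [BBG97], for a future logic with a reward symbol [TGS+06], for logics over finite traces [BDP18], and for reward machines [TKVM22]. Some of these languages have future operators. In all of them, however, the reward of a stage is a function of the trajectory up to that stage.

This excludes natural objectives. Suppose a robot is to be credited for each coffee order that it eventually fills, with earlier orders counting for more. When an order arrives, nobody knows whether it has earned its reward. The outstanding credit grows without bound relative to current rewards, and with two customers the best action can depend on the exact ratio of two such credits. A record of which subformulas are true is no longer enough.

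We extend the compilation theorem to these rewards and determine the discount factors $\beta$ for which this is always possible. Probabilities and rewards are assumed rational.

- If $1/\beta$ is a Pisot number, every set of formulas of linear temporal logic (LTL) with past compiles into a finite MDP. For a class of *tame* formula sets, the same holds at every $\beta$ (Theorem 4.8). On past formulas we recover the theorem of [BBG96] with its size bound.
- If $1/\beta$ is not Pisot, optimal behavior can require infinite memory. For $\beta>1/2$, six states and two formulas suffice to show this (Theorem 4.9).
- For every rational $\beta$ and fixed formulas, near-optimal policies can be computed in polynomial time (Proposition 4.11).

The compiled MDP preserves the optimal value, up to an explicit offset, and the actions that conserve it. It need not preserve the value of every policy, and its optimal policy may postpone an obligation forever. We show how to turn that policy into a near-optimal one, and how to obtain an optimal policy whenever one exists.

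The closest earlier model is the $\omega$-regular decision process of Hahn et al. [HPS+24]. There a statement about the future is a promise that must be kept with probability one. Here a formula may fail, and it then forfeits only its own reward. The long-run *average* satisfaction of a path formula has also been studied. It can be optimized for a single until formula [BBPS19], also with nonnegative weights, but is Positivity-hard for regular co-safety properties [PB20]. Discounted LTL [ABK14, ABJ+23] places the discount inside the temporal operators, which gives a different objective.

Our proof borrows potential-based shaping [NHR99] and the clipped "gap values" used to compare a discounted sum with given thresholds [BH14, BCV22, BGR+26]. The connection between Pisot numbers and finite automata is classical [Gar62, BF94]. The new step is to show that finitely many comparisons, computed from the dynamics, determine all the conserving actions, however large the outstanding credit becomes.

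Section 2 defines the model, and Section 3 gives examples and the tame fragment. Section 4 contains the construction, its proof and its limits.

## 2 Rewards That Look Ahead

### 2.1 Markov Decision Processes

A *domain* has finite sets $S$ of states and $A$ of actions, and rational transition probabilities $\Pr(s,a,s')$. Each state assigns truth values to a finite set of propositions. A *history* is a sequence $h=s_0\cdots s_n$ of states. It is *feasible* if each step has positive probability under some action. A *continuation* is an element of $S^\omega$.

A policy chooses actions, possibly at random, from the states and actions seen so far. It has *finite memory* if a finite-state machine implements it.

We fix $\beta\in(0,1)$ and put $\theta=1/\beta$. A *Pisot number* is a real algebraic integer greater than 1 whose other conjugates all have modulus less than 1. Examples are $2,3,\dots$ and the golden ratio. The only rational examples are integers.

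An *end component* of a finite MDP is a strongly connected sub-MDP that is closed under its own actions. We use three standard facts.

- **(M1)** In a discounted MDP with countably many states, finitely many actions and bounded rewards, the optimal value is the unique bounded solution of Bellman's equation. Choosing maximizing actions, which we call *optimal actions*, gives an optimal policy [Put94].
- **(M2)** In a finite MDP, under any policy, the states visited infinitely often are almost surely those of an end component. In each end component, some deterministic finite-memory policy stays inside and almost surely visits every state infinitely often [BK08].
- **(M3)** It is decidable whether some policy of a finite MDP satisfies a given $\omega$-regular property almost surely. If so, a deterministic finite-memory one can be computed [CY95, BK08].

### 2.2 A Temporal Logic of Past and Future

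Formulas are built from propositions using Boolean connectives, the past operators $\ominus$ (previously) and $\mathsf S$ (since), and the future operators $\bigcirc$ (next) and $\mathsf U$ (until). They have their usual meaning at a position $n$ of an infinite trajectory $w$. We write $\Diamond\phi$ for $\top\,\mathsf U\,\phi$ and $\Box\phi$ for $\neg\Diamond\neg\phi$. A *past formula* has no future operators.

Fix a finite set $\Phi$ of formulas of total length $L$. The standard tableau [LPZ85, VW94] is a generalized Büchi automaton over $S$. Its state set $Q$ consists of sets of subformulas, so $|Q|\le 2^L$. Every trajectory has exactly one accepting run, whose $n$th state is the set of subformulas true at position $n$. For past formulas the tableau is deterministic and complete, and all its runs accept.

Let $X_h\subseteq Q$ be the set of states in which runs on $h$ end. The set $X_{hs}$ depends only on $X_h$ and $s$, and we write it $X_h\cdot s$.

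**Definition 2.1** *The* type *of a continuation $v$ is the set of $q\in Q$ from which $v$ has an accepting run. The set of types that occur is $T$.*

The type of $sv$ is determined by $s$ and the type $t$ of $v$: it consists of the states with an $s$-successor in $t$. We write it $s\cdot t$. Since accepting runs are unique, $X_h\cap t$ has exactly one element for each $t\in T$, and exactly one run on $h$ ends there. This division into a state read from the left and a type read from the right is that of a bimachine [Sch61].

We identify functions of a continuation that depend only on its type with vectors in $\mathbb R^T$, and put $(D_sf)(t)=f(s\cdot t)$. If $\mu$ is a distribution on $T$, then $s\cdot\mu$ is its image under $t\mapsto s\cdot t$. Thus $\langle s\cdot\mu,f\rangle=\langle\mu,D_sf\rangle$.

### 2.3 Rewarding Unfinished Behaviors

An NMRDP $G_S$ is a domain together with a rational reward $r_i$ for each $\phi_i\in\Phi$. The reward of stage $n$ and the return of a trajectory are

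$$R(w,n)=\sum\{r_i : w,n\models\phi_i\},\qquad J(w)=\sum_{n\ge0}\beta^nR(w,n).$$

For past formulas this is the model of [BBG96]. We assume $r=\sum_i|r_i|>0$ and put

$$\kappa=\frac{r}{\theta-1}=\sum_{j\ge1}\beta^jr .$$

For $h=s_0\cdots s_n$, let $V^*(h)$ be the supremum of $\mathbb E[\theta^nJ(hv)]$ over policies that generate $v$ from $s_n$. In particular, $V^*(s)$ is the optimal value from $s$. Conditioning on the first step gives

$$V^*(h)=\max_a\ \beta\sum_{s'}\Pr(s_n,a,s')\,V^*(hs').\tag{1}$$

An action that attains this maximum is *conserving* at $h$.

The *account* of $h$ is its reward so far, with interest, as a function of what happens next:

$$F_h(v)=\sum_{i=0}^n\theta^{n-i}R(hv,i).$$

Let $\rho_X(t)$ be the total reward of the formulas of $\Phi$ that belong to the unique state in $X\cap t$. Then

$$F_s=\rho_{X_s},\qquad F_{hs}=\theta D_sF_h+\rho_{X_{hs}},\tag{2}$$

so $F_h\in\mathbb R^T$. Bounding the rewards of the later stages gives

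$$|\theta^nJ(hv)-F_h(v)|\le\kappa.\tag{3}$$

## 3 Encoding Forward-Looking Behavior

The formula $C\wedge\Diamond G$ credits each command $C$ that is eventually followed by the goal $G$. If commands can be withdrawn, we use $C\wedge(\neg\mathit{Cancel}\ \mathsf U\ G)$. The formula $\mathit{Work}\ \mathsf U\ \mathit{Done}$ pays for time spent on a task only if the task is completed. The formula $\Box\mathit{Safe}$ pays for each stage from which no accident ever happens.

Bounded rewards that depend only on history cannot reproduce such returns. With them, trajectories that share a long prefix have nearly equal returns. Under $\Diamond G:1$, a trajectory that reaches $G$ earns at least 1 however late it does so, and one that never reaches $G$ earns 0.

An optimal policy need not exist. Suppose the agent controls $G$ freely, and the rewards are $\Diamond G:1$ and $G:-1$. Making $G$ true once, at a late stage, earns nearly $1/(1-\beta)$, but no trajectory earns that much. A similar effect appears in [HPS+24].

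Each formula above belongs, on its own, to the following fragment.

**Definition 3.1** *$\Phi$ is* tame *if one of the following holds.*

1. *Each formula of $\Phi$ is free of $\mathsf U$, or is $\alpha\,\mathsf U\,\gamma$ with $\alpha,\gamma$ past formulas, or is a Boolean combination of formulas $\Diamond\psi$ with $\psi$ arbitrary.*
2. *$\Phi$ consists of past formulas and one formula $\psi\wedge(\alpha\,\mathsf U\,\gamma)$ with $\psi,\alpha,\gamma$ past formulas.*

The two-customer set $\{C_1\wedge\Diamond G_1,\ C_2\wedge\Diamond G_2\}$ is not tame. Section 4.3 shows why it has to be left out.

## 4 Modeling Forward-Looking Rewards with MDPs

### 4.1 Markovian Transformations

An expansion in [BBG96] copies both the dynamics and the reward of each stage. The second requirement cannot be met when that reward is not yet known, so we replace it.

**Definition 4.1** *Let $G_{ES}$ be an MDP with states $ES$, actions $A$, discount factor $\beta$ and bounded rewards $R_{ES}(es,a)$. It is an* expansion *of $G_S$ if there is a map $e$ from feasible histories onto $ES$ such that:*

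1. *$e(h)$ determines the last state $s$ of $h$;*
2. *$e(hs')$ is determined by $e(h)$ and $s'$;*
3. *action $a$ leads from $e(h)$ to $e(hs')$ with probability $\Pr(s,a,s')$.*

*It is* faithful *if its optimal actions at $e(h)$ are exactly the conserving actions at $h$. Its optimal value is written $V_{ES}$.*

We first solve a simpler problem, in which the account is frozen and no new rewards accrue. For $f\in\mathbb R^T$, let $U_s(f)$ be the supremum of $\mathbb E[f(s_1s_2\cdots)]$ over policies started in $s_0=s$.

The next lemma is a form of known results on several $\omega$-regular objectives [CY98, EKVY08]. We prove it in the form we need. Let $\|G_S\|$ be the bit length of the input, and let $\Delta$ stand for any bound of the form $\|G_S\|^{O(1)}2^{2^{O(L)}}$.

**Lemma 4.2** *For each $s$ there is a finite set $P_s$ of rational distributions on $T$ such that*

$$U_s(f)=\max_{p\in P_s}\langle p,f\rangle\quad\text{for all }f\in\mathbb R^T.$$

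*Each $p\in P_s$ is the distribution of the type of $s_1s_2\cdots$ under a deterministic finite-memory policy, and has bit length at most $\Delta$. The set $P_s$ is computable and has at most $2^\Delta$ elements. For rational $f$, the value $U_s(f)$ and a policy attaining it can be found in time polynomial in $\Delta$ and the bit length of $f$.*

*Proof.* For each $q\in Q$, build a deterministic parity automaton for the continuations accepted from $q$ [Pit07]. Form the product of all these automata with the domain, letting the automata begin reading at $s_1$, and keep its reachable part. This MDP has size at most $\Delta$. The states visited infinitely often determine the type of the continuation, so each end component has a type.

At each state that lies in an end component of type $t$, add an action that stops the process and pays $f(t)$. For each $t$ these states can be found in polynomial time, since a conjunction of parity conditions is a Streett condition. A run that never stops is paid 0. By adding a constant to $f$, we may assume $f>0$.

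This is a weighted reachability problem. Its value $u$ is computable by linear programming, and one deterministic stationary policy attains it at all states [BK08]. That policy stops almost surely. Otherwise it would have a recurrent class in which it earns 0, whereas such a class is an end component and so has $u>0$.

Replace each stop by a tour of a corresponding end component, using (M2). This gives a finite-memory policy of the domain that earns $u$.

Conversely, under any policy of the domain, the values of $u$ along the run form a bounded supermartingale. By (M2), they are almost surely eventually at least the value of $f$ on the actual continuation. So no policy earns more than $u$.

Let $P_s$ consist of the stopping distributions of the deterministic stationary policies that stop almost surely from $s$. This set does not depend on $f$. There are at most $2^\Delta$ such policies, and each distribution is obtained from a rational linear system of size $\Delta$. ∎

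By separation, the distribution of the type under *any* policy from $s$ lies in the convex hull of $P_s$. By (3),

$$|V^*(h)-U_{s_n}(F_h)|\le\kappa.\tag{4}$$

### 4.2 Transformations Using Clipped Accounts

The account $F_h$ carries all the relevant history, but it takes infinitely many values. We keep only finitely many comparisons of it, and only while they are close.

For a choice $\mathbf p=(p_{s'})_{s'\in S}$ with each $p_{s'}\in P_{s'}$, put

$$\mathrm{mix}(s,a,\mathbf p)=\sum_{s'}\Pr(s,a,s')\,(s'\cdot p_{s'}).$$

Let $\Gamma$ be the least set of distributions that contains the point masses $\delta_t$, the sets $P_s$ and all these mixtures, and is closed under the maps $\mu\mapsto s\cdot\mu$. It is finite, because there are only $|T|^{|T|}$ maps from $T$ to itself. Let $\mathrm{clip}(y)$ be the point of $[-3\kappa,3\kappa]$ nearest to $y$.

**Definition 4.3** *The* label *of $h=s_0\cdots s_n$ is the table*

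$$x_h(\mu,\nu)=\mathrm{clip}\,\langle\mu-\nu,F_h\rangle\qquad(\mu,\nu\in\Gamma).$$

*Its extended state is $e(h)=(s_n,X_h,x_h)$.*

Labels can be updated without knowing the account.

**Lemma 4.4** *For all $h$, $s$ and $\mu,\nu\in\Gamma$,*

$$x_{hs}(\mu,\nu)=\mathrm{clip}\big(\theta\,x_h(s\cdot\mu,s\cdot\nu)+\langle\mu-\nu,\rho_{X_h\cdot s}\rangle\big).\tag{5}$$

*Proof.* Put $y=\langle s\cdot\mu-s\cdot\nu,F_h\rangle$ and $d=\langle\mu-\nu,\rho_{X_h\cdot s}\rangle$, so that $|d|\le2r$. By (2), the left side is $\mathrm{clip}(\theta y+d)$. If $|y|\le3\kappa$ there is nothing to prove. If $y>3\kappa$, then

$$\theta y+d>3\theta\kappa+d\ge3\kappa+r,$$

so both sides equal $3\kappa$. The case $y<-3\kappa$ is symmetric. ∎

The reward of an extended state is defined by

$$R_{ES}\big((s,X,x),a\big)=\max_{\mathbf p}\min_{p\in P_s}\Big[x\big(\mathrm{mix}(s,a,\mathbf p),p\big)+\beta\sum_{s'}\Pr(s,a,s')\langle p_{s'},\rho_{X\cdot s'}\rangle\Big].\tag{6}$$

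Figure 1 summarizes the construction. We take $ES$ to be the set of all states it generates, even if it does not halt. By Lemma 4.4, $G_{ES}$ is then an expansion.

> **Phase I** Find the comparisons.
>
> 1. Build the tableau and the set $T$ of types.
> 2. Compute the sets $P_s$ and $\Gamma$.
>
> **Phase II** Generate $G_{ES}$.
>
> 1. For each $s\in S$, add the start state $e(s)$, computed from $F_s=\rho_{X_s}$.
> 2. While some $(s,X,x)\in ES$ is unprocessed, do the following for each action $a$.
>    - Assign the reward (6).
>    - For each $s'$ with $\Pr(s,a,s')>0$, compute $x'$ by (5). Add $(s',X\cdot s',x')$ if it is new, and give the transition to it probability $\Pr(s,a,s')$.
>
> **Figure 1:** Expansion algorithm for forward-looking rewards.

**Proposition 4.5** *For every $\Phi$ and $\beta$, the expansion $G_{ES}$ is faithful. For each feasible $h=s_0\cdots s_n$,*

$$V^*(h)=U_{s_n}(F_h)+V_{ES}(e(h)).$$

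*Proof.* Write $s=s_n$, and define

$$W(h)=V^*(h)-U_s(F_h),\qquad c(h,a)=\beta\sum_{s'}\Pr(s,a,s')\,U_{s'}(F_{hs'})-U_s(F_h).$$

By (4), $|W|\le\kappa$. Subtracting $U_s(F_h)$ from (1) gives

$$W(h)=\max_a\Big[c(h,a)+\beta\sum_{s'}\Pr(s,a,s')\,W(hs')\Big],\tag{7}$$

and the maximizers are the conserving actions. In particular, $c(h,a)\le\kappa+\beta\kappa<2\kappa$.

By (2) and Lemma 4.2,

$$\beta U_{s'}(F_{hs'})=\max_{p'\in P_{s'}}\langle p',\,D_{s'}F_h+\beta\rho_{X_h\cdot s'}\rangle .$$

Hence $c(h,a)$ is exactly expression (6), with each entry $x(\mu,\nu)$ replaced by its unclipped value $\langle\mu-\nu,F_h\rangle$.

The second summand in (6) has absolute value at most $\beta r<\kappa$. So the clipped and unclipped versions of each bracket agree once both are truncated to $[-2\kappa,2\kappa]$. Truncation commutes with maxima and minima, so $R_{ES}(e(h),a)$ and $c(h,a)$ have the same truncation. Since $c(h,a)<2\kappa$, either they are equal or both are at most $-2\kappa$.

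In the latter case, with either reward, the bracket in (7) is at most $-2\kappa+\beta\kappa<-\kappa\le W(h)$. We may therefore replace $c(h,a)$ by $R_{ES}(e(h),a)$ in (7) without changing the maximum or the maximizers.

The result is Bellman's equation for an MDP on feasible histories, with rewards bounded by $4\kappa$. Both $W$ and $V_{ES}\circ e$ are bounded solutions, so they coincide by (M1). ∎

**Proposition 4.6** *The set $ES$ is finite if $\theta$ is Pisot or $\Phi$ is tame. For each fixed Pisot $\theta$, we have $|ES|\le2^\Delta$.*

*Proof.* Fix $\mu,\nu\in\Gamma$. It suffices to show that $\langle\mu-\nu,F_h\rangle$ takes finitely many values in $[-3\kappa,3\kappa]$. We have

$$\langle\mu-\nu,F_h\rangle=\sum_{i=0}^n\theta^{n-i}d_i,\qquad d_i=\langle\mu-\nu,\ v\mapsto R(hv,i)\rangle.$$

Here $|d_i|\le2r$. Also $Nd_i\in\mathbb Z$, where $N$ is the product of common denominators of $\mu$, of $\nu$ and of the rewards. So the $d_i$ come from a finite set that does not depend on $h$.

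*The Pisot case.* We use Garsia's argument [Gar62]. Let $\theta$ have degree $k$, and let $\lambda<1$ bound the moduli of its other conjugates. The difference of two distinct values, multiplied by $N$, is a nonzero algebraic integer. Its images under the other $k-1$ embeddings of $\mathbb Q(\theta)$ have modulus at most $4rN/(1-\lambda)$, and its norm has modulus at least 1. The number of values in the interval is therefore at most

$$1+6\kappa N\big(4rN/(1-\lambda)\big)^{k-1}.$$

For the size bound, Lemma 4.2 gives $|\Gamma|\le2^\Delta$ and $N\le2^\Delta$. A label is determined by comparing each $\langle\mu-\nu,F_h\rangle$ with its possible values in the interval and with $\pm3\kappa$. It is thus determined by the signs of $M\le2^\Delta$ affine functions at the point $F_h\in\mathbb R^T$. Such functions have at most $(2M+1)^{|T|}$ sign patterns. Since $|T|\le2^{|Q|}\le\Delta$, and there are at most $2^{|Q|}$ sets $X_h$, the bound follows.

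*Tame sets of the first kind.* For continuations $v,v'$, consider the sequence $R(hv,i)-R(hv',i)$ for $0\le i\le n$. We examine the contribution of each formula.

- A formula free of $\mathsf U$, with $j$ occurrences of $\bigcirc$, contributes 0 except at the last $j$ positions.
- For $\alpha\,\mathsf U\,\gamma$, let $i_0\le n+1$ be least such that $\alpha\wedge\neg\gamma$ holds throughout $i_0,\dots,n$. Before $i_0$, the truth of the formula is determined by $h$. From $i_0$ to $n$ it is constant.
- Each $\Diamond\psi$ changes its truth value at most once along any trajectory.

So the sequence changes value at most $2L$ times. The entries of $\mu-\nu$ sum to zero, so $(d_i)$ is a linear combination of $|T|$ such sequences and changes value at most $2L|T|$ times. The identity

$$(\theta-1)\sum_{i=0}^n\theta^{n-i}d_i=\theta^{n+1}d_0+\sum_{i=1}^n\theta^{n+1-i}(d_i-d_{i-1})-d_n$$

now expresses its left side as a sum of boundedly many terms $z\theta^j$, with $j\ge0$ and $z$ in a fixed finite set.

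We show by induction on $k$ that sums of at most $k$ such terms take finitely many values in any bounded interval. The case $k=0$ is clear. Suppose there is a bounded infinite sequence of distinct sums $\sum_{l=1}^k z_l\theta^{j_l}$, with $j_1\ge\dots\ge j_k$. Pass to a subsequence on which the $z_l$ are fixed, $j_1\to\infty$, and each $j_1-j_l$ is constant or tends to infinity.

The terms with $j_1-j_l$ constant add up to $z\theta^{j_1}$ for a fixed $z$, and the others are $o(\theta^{j_1})$. Boundedness forces $z=0$. The sums can then be written with fewer terms, contrary to the induction hypothesis.

*Tame sets of the second kind.* Past formulas contribute nothing to $d_i$. With $i_0$ as above, $d_i=0$ when $i<i_0$ or $\psi$ fails at $i$. All the other $d_i$ equal $r'\langle\mu-\nu,\mathbf 1_Y\rangle$. Here $r'$ is the reward of the remaining formula, and $Y\subseteq T$ is the set of types that make $\alpha\,\mathsf U\,\gamma$ true at $n$.

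So the value is one of finitely many constants times a sum of distinct nonnegative powers of $\theta$. Only finitely many such sums lie below any given bound. ∎

It remains to recover policies. As in gambling theory [DS65], conserving the value is not enough: the agent must also collect it.

Along a trajectory, write $h_n=s_0\cdots s_n$, and let $t_n$ be the type of $s_{n+1}s_{n+2}\cdots$. Call stage $n$ *settled* if $x_{h_n}(p,\delta_{t_n})<3\kappa$ for all $p\in P_{s_n}$. This is equivalent to

$$U_{s_n}(F_{h_n})-F_{h_n}(t_n)<3\kappa .$$

**Proposition 4.7** *The following hold for every $\Phi$ and $\beta$.*

1. *Take optimal actions of $G_{ES}$ for $n$ steps. Then choose $p\in P_{s_n}$ with $x_{h_n}(p,p')\ge0$ for all $p'\in P_{s_n}$, and follow the policy that realizes $p$. This loses at most $2\kappa\beta^n$.*
2. *A policy is optimal from $s$ if and only if, almost surely, all its actions are optimal in $G_{ES}$ and infinitely many stages are settled.*

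*Proof.* Put $Z_n=\beta^nV^*(h_n)$, and let $\mathcal H_n$ be the $\sigma$-field generated by the states and actions up to $s_n$. By (1), $Z_n$ is a bounded supermartingale. It is a martingale exactly when the actions are almost surely conserving. By Proposition 4.5, these are the optimal actions of $G_{ES}$. Also $\mathbb E[J\mid\mathcal H_n]\le Z_n$.

For part 1, clipping preserves signs, so a suitable $p$ exists and attains $U_{s_n}(F_{h_n})$. By (3) and (4), $\mathbb E[J\mid\mathcal H_n]\ge Z_n-2\kappa\beta^n$. Since $\mathbb E Z_n=V^*(s_0)$, the claim follows.

For part 2, suppose first that both conditions hold. Then $Z_n$ converges almost surely to some $Z$ with $\mathbb EZ=V^*(s)$. At a settled stage, (3) and (4) give $Z_n\le J+5\kappa\beta^n$. Hence $Z\le J$ almost surely, and the policy is optimal.

Conversely, suppose the policy is optimal. Then $V^*(s)=\mathbb EJ\le\mathbb EZ_n\le V^*(s)$, so $Z_n=\mathbb E[J\mid\mathcal H_n]$ almost surely. In particular, the actions are conserving.

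Abbreviate $F=F_{h_n}$ and $U=U_{s_n}(F)$, and let $y$ be the conditional distribution of $t_n$ given $\mathcal H_n$. By (3) and (4), $\langle y,F\rangle\ge U-2\kappa$. Write $y$ as a convex combination of members of $P_{s_n}$. Every deficit $U-\langle p,F\rangle$ is nonnegative, so those $p$ with deficit below $3\kappa$ have total weight at least $1/3$.

Each such $p$ has in its support a type $t$ with $F(t)\ge\langle p,F\rangle$. Thus stage $n$ is settled with conditional probability at least $p_{\min}/3$, where $p_{\min}$ is the least positive entry of any member of any of the sets $P_{s'}$.

Fix $k$. The event that some stage after $k$ is settled has conditional probability at least $p_{\min}/3$ given $\mathcal H_n$, for every $n>k$. By Lévy's zero-one law it has probability 1. Since $k$ was arbitrary, infinitely many stages are settled almost surely. ∎

We can now state the main result.

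**Theorem 4.8** *Let $G_S$ be an NMRDP with rational probabilities and rewards, whose reward formulas $\Phi$ belong to LTL with past. Suppose that $1/\beta$ is a Pisot number or that $\Phi$ is tame. Then:*

1. *The algorithm of Figure 1 yields a finite faithful expansion, and $V^*(s)=U_s(F_s)+V_{ES}(e(s))$.*
2. *For every $\varepsilon>0$ there is a deterministic finite-memory $\varepsilon$-optimal policy. If any policy is optimal from $s$, then a deterministic finite-memory one is.*
3. *If $\beta$ is algebraic, as it is in the Pisot case, the expansion, the exact value and these policies are computable. It is also decidable whether an optimal policy exists.*
4. *For fixed Pisot $1/\beta$, the expansion has at most $2^\Delta$ states. For past formulas and any $\beta$, it has at most $|S|2^L$ states.*

*Proof.* Part 1 and the first bound in part 4 are Propositions 4.5 and 4.6. The $\varepsilon$-optimal policies come from Proposition 4.7(1).

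Whether stage $n$ is settled depends only on $e(h_n)$ and $t_n$. Since $ES$ is finite and each type is an $\omega$-regular set of continuations, having infinitely many settled stages is definable in monadic second-order logic. It is therefore an effectively $\omega$-regular property of paths of $G_{ES}$. Delete the non-optimal actions from $G_{ES}$ and apply (M3) to this property. By Proposition 4.7(2), this proves part 2.

For algebraic $\beta$, every step can be carried out exactly in $\mathbb Q(\beta)$, including the solution of $G_{ES}$ by policy iteration. This proves part 3.

For past formulas there is only one type. All labels are then zero, and each $X_h$ is a singleton, which gives the second bound. ∎

In this last case, every stage is settled and (6) is just $\beta$ times the expected reward of the next stage. We obtain the subformula expansion of [BBG96], with rewards paid one step early and the value of every policy preserved up to the offset. Rationality is not needed there.

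### 4.3 Limits of the Construction

The Pisot hypothesis cannot be weakened, whatever translation is used. For an integer $m\ge1$, let $Y^m(\theta)$ be the set of values at $\theta$ of polynomials with coefficients in $\{-m,\dots,m\}$. We use a theorem of Akiyama and Komornik [AK13, Theorem 1.1]: *$Y^m(\theta)$ has no accumulation point in $\mathbb R$ if and only if $\theta$ is Pisot or $\theta\ge m+1$.* The rest of the argument resembles proofs that discounted-sum thresholds need not be $\omega$-regular [BCV22, BRV23].

**Theorem 4.9** *Suppose $\theta$ is not Pisot, and let $m=\lfloor\theta\rfloor$. There is an NMRDP with $2m+4$ states and $2m$ reward formulas of the form $C\wedge\Diamond G$, with positive integer rewards, that has an optimal policy but no finite-memory one, even with randomization. It has no finite faithful expansion.*

*Proof.* The states are $u_{-m},\dots,u_m$, a decision state $o$, and absorbing states $g_+$ and $g_-$. The process starts in $u_0$. From each $u_d$, whatever the action, it moves uniformly to one of $u_{-m},\dots,u_m,o$. In $o$, the agent chooses between $g_+$ and $g_-$.

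Let $C_d$ hold only in $u_d$, and $G_\pm$ only in $g_\pm$. The rewards are $C_d\wedge\Diamond G_+:d$ for $d>0$ and $C_d\wedge\Diamond G_-:|d|$ for $d<0$.

After the history $u_{d_0}\cdots u_{d_n}o$, choosing $g_+$ earns $\beta^ny$ more than choosing $g_-$, where $y=\sum_i\theta^{n-i}d_i$. So following the sign of $y$ is optimal, and every optimal policy must do so when $y\neq0$. Every $y\in Y^m(\theta)$ arises with positive probability, and reading a further digit $d$ replaces $y$ by $\theta y+d$.

Put $b=m/(\theta-1)>1$ and $I=[-b,b]$. We claim that $Y^m(\theta)\cap I$ is infinite. Otherwise, digit sequences starting from 0 can first leave $I$ at only finitely many points. From then on they escape geometrically, because

$$|\theta y+d|-b\ge\theta(|y|-b).$$

Then $Y^m(\theta)$ has finitely many points in every bounded interval, contradicting the quoted theorem.

Next take $y<y'$ in $I$, and choose $\xi$ strictly between them. The interval $\theta I=[-b-m,b+m]$ is covered by the intervals $I-d$ with $|d|\le m$. So some infinite digit sequence keeps the orbit of $\xi$ in $I$. Under the same digits, the orbit of $y$ tends to $-\infty$ and that of $y'$ to $+\infty$. Hence some common finite extension, followed by $o$, requires opposite choices after $y$ and after $y'$.

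A finite-memory policy has two histories, with distinct values in $I$, that end in the same state and produce the same memory state with positive probability. On their common extension it errs with positive probability after at least one of them. The same argument applies to the states of a finite faithful expansion. ∎

Even when it is finite, the expansion must depend on the transition probabilities. For fixed formulas, the bound in Theorem 4.8 is singly exponential in the size of the domain, and exponential growth does occur.

**Proposition 4.10** *Let $\beta=1/2$. There are two fixed reward formulas such that, for every $k\ge1$, some domain with $k+7$ states and probabilities in $\{0,\frac13,\frac23,1\}$ has no faithful expansion with fewer than $2\cdot3^{k-1}$ states.*

*Proof.* The rewards are $C\wedge\Diamond G:1$ and $\mathit{Start}\wedge\Diamond G':1$. The proposition $\mathit{Start}$ holds only in an initial state, and $C$ holds only in $u_1$. From the initial state, $u_0$ and $u_1$, the process moves uniformly to $u_0$, $u_1$ or $o$.

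In $o$, the agent either moves to an absorbing $G$-state or enters a chain of $k$ states. Each chain state advances with probability $1/3$, and otherwise falls into an absorbing state where no proposition holds. The chain ends in an absorbing $G'$-state.

After digits $d_1\cdots d_n$, the first choice earns $\sum_i d_i2^{-i}$ and the second earns $3^{-k}$ in expectation. Suppose these are the first $n$ binary digits of $3^{-k}$. Then the correct choice after further digits is found by comparing their binary value with the fractional part of $2^n3^{-k}$.

Since 2 is a primitive root modulo $3^k$, these fractional parts take $2\cdot3^{k-1}$ distinct values. Any two are strictly separated by a dyadic rational, so the corresponding histories need distinct extended states. ∎

If we accept a small loss, neither restriction in Theorem 4.8 is needed. The method is the usual truncation and rounding of discounted sums (compare [BH14]), applied to accounts. Here $\|G_S\|$ also counts the bits of $\beta$ and $\varepsilon$.

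**Proposition 4.11** *Let $\Phi$ be arbitrary, let $\beta$ and $\varepsilon>0$ be rational, and put $K=(2+r/\varepsilon)/(1-\beta)$. A finite-memory $\varepsilon$-optimal policy, and the optimal value to within $\varepsilon$, can be computed in time $\|G_S\|^{O(1)}K^{2^{O(L)}}$.*

*Proof.* Put $H=\lceil\ln(4K)/(1-\beta)\rceil$ and $\eta=\varepsilon/(2H+2)$. Drop the rewards after stage $H$, and round each remaining $\beta^nR(w,n)$ to the nearest multiple of $\eta$. Each of these changes alters the return by at most $\varepsilon/4$. It therefore suffices to optimize the rounded return exactly.

The sum $\tilde F_h\in\mathbb R^T$ of the rounded rewards through stage $n$ satisfies

$$\tilde F_{hs}=D_s\tilde F_h+\mathrm{round}(\beta^{n+1}\rho_{X_{hs}}).$$

Its entries take $K^{O(1)}$ values. The entry at $t$ depends only on the state in $X_h\cap t$, because that state determines the run on $h$. So there are at most $|S|K^{2^{O(L)}}$ tuples $(n,s_n,X_h,\tilde F_h)$ with $n\le H$.

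Apply backward induction to these tuples. At stage $H$, Lemma 4.2 supplies the terminal value $U_{s_H}(\tilde F_h)$ and a policy that attains it. ∎

## 5 Concluding Remarks

A finite Markovian model does not require that rewards be known when they are earned. With rational data, every formula set of LTL with past has a finite faithful expansion on every domain precisely when $1/\beta$ is a Pisot number. Tame sets have one at every discount factor. The clipping that makes this possible is a dominance argument, of the kind that [BBG96] hoped could reduce the number of expanded states.

Two questions remain. First, our size bound is triply exponential in the length of the formulas. The exact problem is 2EXPTIME-hard, since the reward $\phi\wedge\neg\ominus\top:1$ expresses the probability of $\phi$ [CY95], and we have not closed this gap. Second, for non-Pisot $1/\beta$ we have ruled out finite memory in general, but we have not determined whether the exact value can be compared effectively with a given threshold.
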